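\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Enc}{\boldsymbol{E}}
\newcommand{\Dec}{\boldsymbol{D}}
\newcommand{\erec}{\varepsilon_{\widetilde\gamma_1}}
\newcommand{\eshift}{\varepsilon_{\widetilde\gamma_1,\gamma_1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for Flow Matching\\ in Latent Space with Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

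\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Jiao, Lai, Wang and Yan: flow matching with transformers, run in the latent space of a pre-trained autoencoder, recovers a boundedly supported distribution in Wasserstein-2 distance, up to reconstruction error and domain shift. The networks, estimators, step size and stopping time are unchanged. One elementary operator, multilinear interpolation on a grid, controls both the approximation error and the generalization error. The proof uses no covering numbers, pseudo-dimension or polynomial approximation theory. It also shows that the theorem needs no upper bound on the size of the networks.
\end{abstract}

\section{Introduction}

A generative model turns finitely many observations into a procedure for drawing new samples. Flow matching does so by fitting a velocity field with least squares and moving Gaussian noise along the resulting ordinary differential equation (ODE) \citep{lipman,liu,albergo}. In large applications, generation often takes place in the latent space of an autoencoder that was trained beforehand, possibly on other data \citep{rombach,dao}.

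One line of theory takes the accuracy of the fitted field as given. \citet{albergo} and \citet{benton} converted an $L^2$ velocity error into a Wasserstein error, and \citet{dao} included a decoder in such a bound. A second line also accounts for learning from samples. \citet{zhou} proved consistency for targets with bounded support, and \citet{fukumizu} obtained almost minimax rates for smooth densities. \citet{bridge} treated latent Schr\"odinger bridges, and \citet{meanflow} treated one-step generation with spline networks.

\citet{jlwy} combined pre-training, domain shift, transformer networks and Euler sampling in a single convergence theorem. Theirs is the only proof of it that we know, and most of its length goes into two steps. For approximation, it extends the target function by Whitney's theorem, applies the simultaneous polynomial approximation theorem of \citet{bagby}, and computes monomials of high degree by repeated squaring. For generalization, it bounds the pseudo-dimension of transformers by counting sign patterns and passes to covering numbers. It then uses an offset symmetrization argument for the velocity field and chaining for the autoencoder.

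In this paper, we replace both steps by multilinear interpolation. The interpolant of a Lipschitz function is Lipschitz, and a transformer of constant depth computes it exactly. This settles approximation. Every network in the hypothesis classes is Lipschitz by definition, so it is close to its own interpolant. Its generalization gap is therefore controlled by finitely many sample means that do not depend on the network, and a variance computation bounds these.

The individual ideas have precedents. \citet{gurevych} introduced the transformer model used here and showed that its heads can select and multiply entries, and hence build piecewise polynomials. Partitions of unity are standard in network approximation; see \citet{yarotsky} for ReLU networks, \citet{chen} for approximation with Lipschitz control, and \citet{shi} for softmax transformers. \citet{meanflow} bound derivatives of tensor-product splines by the same convexity argument that we use. Our statistical lemma is a one-scale, weighted form of the partition argument of \citet{dudley}. Generalization bounds based on Lipschitz regularity in place of parameter counts appear in \citet{luxburg} and \citet{hou}. From \citet{jlwy} we keep the overall error decomposition and the covariance formulas for the velocity field, and the Gr\"onwall comparison follows \citet{albergo} and \citet{benton}. We prove everything we use, apart from textbook facts about ODEs and $W_2$.

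\subsection{Our main contributions}
\begin{itemize}
\item We show that transformers with $p$ blocks approximate Lipschitz functions of $p$ variables, while enlarging the Lipschitz constant by at most $\sqrt p$ (Theorem~\ref{thm:app}). The earlier construction has depth growing with the accuracy.
\item We handle both training stages with one short lemma that does not refer to the architecture (Lemma~\ref{lem:erm}). For pre-training it gives the rate $m^{-1/(D+2)}$ of \citet{jlwy} without the logarithmic factor (Lemma~\ref{lem:ae}).
\item We deduce their main theorem in full, with an explicit remainder and with only lower bounds on depth, width and number of parameters (Theorem~\ref{thm:main}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:app} treats approximation, Section~\ref{sec:gen} treats estimation and sampling in latent space, and Section~\ref{sec:end} adds the autoencoder. All proofs are in the appendices.

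\section{Preliminaries}\label{sec:pre}

The model and assumptions below are those of \citet{jlwy}.

\medskip\noindent\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|f\|_\infty$ for the supremum of $\|f\|$ on its domain, and $\Lip(f)$ for the Lipschitz constant. The all-ones vector is $\one$, and $\Proj_\Omega$ is the nearest-point projection onto a box $\Omega$. The ReLU is $\sigma$. The hardmax $\sigma_H$ replaces each column of a matrix by the uniform probability vector on the positions of its largest entries, and $\odot$ is the entrywise product. The Wasserstein-2 distance is $W_2$, and $f_\#\mu$ is the image of $\mu$ under $f$. Mapping a coupling through $f$ shows that
\begin{equation}\label{eq:push}
W_2(f_\#\mu,f_\#\nu)\le \Lip(f)\,W_2(\mu,\nu).
\end{equation}
Positive constants $C,\kappa$, and the thresholds implicit in ``large $m,n$'', depend only on the dimensions and on the fixed constants in the choice of networks and step size. In particular, they do not depend on the latent distribution.

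\subsection{Transformer networks}
Let $p=d_{patch}\,l$, and fix an arrangement of the coordinates of $u\in\R^p$ into a matrix $P(u)\in\R^{d_{patch}\times l}$. A transformer first forms the hidden state
\[
H=A_{in}\begin{pmatrix}P(u)\\ I_l\end{pmatrix}+b_{in}\one^\top\in\R^{hd_v\times l}.
\]
It then applies $N$ blocks. Each has its own parameters and consists of an attention layer followed by a feedforward layer:
\begin{align*}
H&\mapsto H+\sum_{s=1}^h W_{O,s}W_{V,s}H\,\bigl(S_s\odot\sigma_H(S_s)\bigr),
\qquad S_s=(W_{K,s}H)^\top(W_{Q,s}H),\\
H&\mapsto H+W_2\,\sigma(W_1H+b_1\one^\top)+b_2\one^\top .
\end{align*}
Here $W_{K,s}$ and $W_{Q,s}$ have $d_k\ge1$ rows, $W_{V,s}$ has $d_v\ge1$ rows, and $W_1$ has $d_{ff}$ rows. The output is an affine function of the first column of the final state. The class
\[
\mathcal T_{p,q}(N,h,d_k,d_v,d_{ff},B,J,\gamma)
\]
consists of the transformers $\R^p\to\R^q$ that have at most $J$ nonzero parameters, are bounded in norm by $B$, and are $\gamma$-Lipschitz on $[0,1]^p$.

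The size of a class will matter only through the following condition, in which $c>0$ is an arbitrary fixed constant.

\begin{definition}[Resolution]
A class $\mathcal T_{p,q}$ has \emph{resolution} $\varepsilon$ if $N\ge p$ and $\min\{h,d_{ff},J\}\ge c\,\varepsilon^{-p}$.
\end{definition}

\subsection{Pre-training}
Let $\widetilde\gamma_1$ be the pre-training distribution and $\gamma_1$ the target. The domain shift is $\eshift=W_2(\widetilde\gamma_1,\gamma_1)$. An encoder $\Enc$ and a decoder $\Dec$ have reconstruction loss
\[
\mathcal R(\Dec,\Enc)=\int\|\Dec(\Enc(y))-y\|^2\,\widetilde\gamma_1(dy).
\]

\begin{assumption}[Bounded support]\label{a1}
$\widetilde\gamma_1([0,1]^D)=1$.
\end{assumption}

\begin{assumption}[Compressibility]\label{a2}
The minimum $\erec$ of $\mathcal R$ is attained by $C^1$ maps $\Enc^*:[0,1]^D\to[0,1]^d$ and $\Dec^*:[0,1]^d\to\R^D$ whose components have $C^1$ norm at most $K_{\Enc}$ and $K_{\Dec}$, respectively.
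\end{assumption}

\begin{assumption}[Bounded support]\label{a3}
$\gamma_1([0,1]^D)=1$.
\end{assumption}

The $C^1$ norm is the sum of the sup norms of a function and its first partial derivatives. From Assumption~\ref{a2} we use only that $(\Dec^*,\Enc^*)$ is a Lipschitz pair with loss $\erec$.

\subsection{Flow matching}
Let $\pi_1$ be any distribution on $[0,1]^d$. For independent $X_0\sim\pi_0=\mathcal N(0,I_d)$ and $X_1\sim\pi_1$, and for $0\le t<1$, put
\[
X_t=tX_1+\sqrt{1-t^2}\,X_0,\qquad
Y_t=\frac{dX_t}{dt}=X_1-\frac{t}{\sqrt{1-t^2}}X_0 .
\]
The law of $X_t$ is $\pi_t$, and the true velocity field is $v^*(x,t)=\E[Y_t\mid X_t=x]$. We stop at a time $T=1-\delta\in(0,1)$ and measure fields by
\[
\|v\|_*^2=\frac1T\int_0^T\!\!\int\|v(x,t)\|^2\,\pi_t(dx)\,dt .
\]
The next lemma collects known properties of $v^*$. Appendix~\ref{app:true} proves it.

\begin{lemma}\label{lem:true}
The field $v^*$ is smooth on $\R^d\times[0,T]$ and, with $C$ depending only on $d$,
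\[
\|v^*(x,t)\|\le\frac{C(1+\|x\|)}{\delta},\qquad
\|\nabla_xv^*(x,t)\|\le\frac{C}{\delta^2},\qquad
\|\partial_tv^*(x,t)\|\le\frac{C(1+\|x\|)}{\delta^3}.
\]
If $\dot Z_t=v^*(Z_t,t)$ and $Z_0\sim\pi_0$, then $Z_t\sim\pi_t$ for all $t\le T$.
\end{lemma}

\section{Approximation}\label{sec:app}

Fix an integer $k\ge1$. For $j=0,\dots,k$, define the hat function $\lambda_j(s)=\sigma\bigl(1-|k\Proj_{[0,1]}(s)-j|\bigr)$ on $\R$. The multilinear interpolant of $f:[0,1]^p\to\R^q$ is
\[
\mathcal I_kf(u)=\sum_{a\in\{0,\dots,k\}^p}f(a/k)\,\Lambda_a(u),\qquad
\Lambda_a(u)=\prod_{i=1}^p\lambda_{a_i}(u_i),\qquad u\in\R^p .
\]

\begin{lemma}\label{lem:int}
The functions $\Lambda_a$ are nonnegative and sum to one, so $\mathcal I_kf$ takes values in the convex hull of the range of $f$. Moreover,
\[
\sup_{[0,1]^p}\|\mathcal I_kf-f\|\le\frac{\sqrt p\,\Lip(f)}{k},\qquad
\Lip(\mathcal I_kf)\le\sqrt p\,\Lip(f)\quad\text{on }\R^p .
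\]
\end{lemma}

\begin{theorem}\label{thm:app}
Let $f:[0,1]^p\to\R^q$ satisfy $\|f\|_\infty\le B$ and $\sqrt p\,\Lip(f)\le\gamma$. Then $\mathcal I_kf\in\mathcal T_{p,q}(N,h,d_k,d_v,d_{ff},B,J,\gamma)$ whenever
\[
N\ge p\qquad\text{and}\qquad\min\{h,d_{ff},J\}\ge(q+24)(k+1)^p .
\]
In particular, if the class has resolution $\varepsilon\le\varepsilon_0(p,q,c)$, it contains an interpolant of $f$ with uniform error at most $C\gamma\varepsilon$ on $[0,1]^p$.
\end{theorem}

Velocity networks act on a truncated and rescaled input. For $R\ge1$, let
\[
\rho(x,t)=\Bigl(\frac{\Proj_{[-R,R]^d}(x)+R\one}{2R},\ \frac tT\Bigr),\qquad
\mathcal T=\bigl\{\widetilde v\circ\rho:\ \widetilde v\in\mathcal T_{d+1,d}(N,h,d_k,d_v,d_{ff},B,J,\gamma)\bigr\}.
\]
On $\R^d\times[0,T]$, each member of $\mathcal T$ is bounded by $B$ and has Lipschitz constants at most $\gamma_x=\gamma/(2R)$ in $x$ and $\gamma_t=\gamma/T$ in $t$. For sample size $n$ we require
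\begin{equation}\tag{V}\label{V}
\begin{gathered}
\delta=(\log n)^{-1/6},\qquad R\asymp\sqrt{\log n},\qquad B\asymp R/\delta,\qquad\gamma\asymp R/\delta^3,\\
\mathcal T_{d+1,d}\text{ has resolution }n^{-1/(d+3)}.
\end{gathered}
\end{equation}
As in \citet{jlwy}, the constants in $B$ and $\gamma$ are taken large enough in terms of $d$. The first line of \eqref{V} is their choice. Their sizes are $N\asymp\log n$, $h\asymp(R\delta^{-3}n^{1/(d+3)})^{d+1}$, $d_{ff}=8h$ and $J\asymp hN$, which satisfy the second line for large $n$.

\begin{corollary}\label{cor:app}
Under \eqref{V} and for large $n$,
\[
\inf_{v\in\mathcal T}\|v-v^*\|_*^2\le C(\log n)^2\bigl(n^{-2/(d+3)}+e^{-R^2/4}\bigr).
\]
\end{corollary}

These three statements are proved in Appendix~\ref{app:app}.

\section{Generalization and Sampling}\label{sec:gen}

Our only statistical tool is the following lemma. As usual, empirical minimizers are assumed to exist and to be chosen measurably.

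\begin{lemma}\label{lem:erm}
Let $(U,W),(U_1,W_1),\dots,(U_n,W_n)$ be i.i.d.\ in $[0,1]^p\times\R^q$ with $\E\|W\|^2<\infty$. Let $\mathcal G$ be any set of maps $g:[0,1]^p\to\R^q$ with $\|g\|_\infty\le M$ and $\Lip(g)\le M$. Put
\[
Q(g)=\E\langle W,g(U)\rangle,\qquad Q_n(g)=\frac1n\sum_{i=1}^n\langle W_i,g(U_i)\rangle .
\]
If $\widehat g$ minimizes $Q_n$ over $\mathcal G$, then, with $C$ depending only on $p$,
\[
\E\,Q(\widehat g)\le\inf_{g\in\mathcal G}Q(g)+CM\,(\E\|W\|^2)^{1/2}\,n^{-1/(p+2)} .
\]
\end{lemma}

Let $\mathcal X$ consist of $n$ independent triples $(t_i,x_{0,i},x_{1,i})$ with law $\mathrm{Unif}[0,T]\otimes\pi_0\otimes\pi_1$. The flow matching estimator is
\begin{equation}\label{eq:vhat}
\widehat v\in\argmin_{v\in\mathcal T}\frac1n\sum_{i=1}^n
\Bigl\|x_{1,i}-\frac{t_i}{\sqrt{1-t_i^2}}x_{0,i}-v\Bigl(t_ix_{1,i}+\sqrt{1-t_i^2}\,x_{0,i},\,t_i\Bigr)\Bigr\|^2 .
\end{equation}

\begin{theorem}\label{thm:gen}
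Under \eqref{V} and for large $n$,
\[
\E_{\mathcal X}\|\widehat v-v^*\|_*^2\le C(\log n)^3\bigl(n^{-1/(d+3)}+e^{-R^2/4}\bigr).
\]
\end{theorem}

Appendix~\ref{app:gen} proves both results. For this intermediate quantity, \citet{jlwy} state the faster rate $n^{-2/(d+3)}$, which we neither prove nor need. Any negative power of $n$ suffices, because the ODE amplifies errors only by $e^{\gamma_x}\le e^{C\sqrt{\log n}}$.

To sample, take a grid $0=s_0<\dots<s_L=T$ with largest step $\Delta$, draw a fresh $\widehat Z_0\sim\pi_0$, and run the Euler scheme
\begin{equation}\label{eq:euler}
\widehat Z_t=\widehat Z_{s_j}+(t-s_j)\,\widehat v(\widehat Z_{s_j},s_j),\qquad s_j\le t\le s_{j+1}.
\end{equation}
Let $\widehat\pi_T$ be the law of $\widehat Z_T$ given the data.

\begin{theorem}\label{thm:latent}
Assume \eqref{V} and $\Delta=\mathcal O(n^{-1/(d+3)})$. For large $n$ and every $\pi_1$ on $[0,1]^d$,
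\[
\E_{\mathcal X}W_2(\widehat\pi_T,\pi_T)\le Cn^{-\kappa},\qquad
W_2(\pi_T,\pi_1)\le\sqrt{2d}\,(\log n)^{-1/12}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:dis}. The second bound has order $\sqrt{1-T}$. The order $1-T$ stated in the appendix of \citet{jlwy} cannot hold in general, since $W_2^2(\pi_T,\pi_1)=d(1-T^2)$ when $\pi_1$ is the point mass at $0$. Their main theorem is unaffected by this.

\section{End-to-end Error Analysis}\label{sec:end}

Let $\mathcal E$ consist of the members of a class $\mathcal T_{D,d}$ that map $[0,1]^D$ into $[0,1]^d$, and let $\mathcal D$ be a class $\mathcal T_{d,D}$. Their norm and Lipschitz bounds $B_{\Enc},\gamma_{\Enc},B_{\Dec},\gamma_{\Dec}$ are fixed constants. For sample size $m$ we require
\begin{equation}\tag{P}\label{P}
\begin{gathered}
B_{\Enc}\ge\|\Enc^*\|_\infty,\quad\gamma_{\Enc}\ge\sqrt D\,\Lip(\Enc^*),\quad
B_{\Dec}\ge\|\Dec^*\|_\infty,\quad\gamma_{\Dec}\ge\sqrt d\,\Lip(\Dec^*),\\
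\mathcal T_{D,d}\text{ and }\mathcal T_{d,D}\text{ have resolution }m^{-1/(D+2)}.
\end{gathered}
\end{equation}
This again covers the networks of \citet{jlwy}. They take the four bounds to be suitable multiples of $K_{\Enc}$ and $K_{\Dec}$, and the multiple $\sqrt{dD}$ already suffices here. Their sizes are $N\asymp\log m$, $h\asymp m^{p/(D+2)}$, $d_{ff}=8h$ and $J\asymp hN$, with $p=D$ for the encoder and $p=d$ for the decoder.

From an i.i.d.\ sample $\mathcal Y=\{y_i\}_{i=1}^m$ of $\widetilde\gamma_1$, the autoencoder is fitted by
\begin{equation}\label{eq:ae}
(\widehat\Dec,\widehat\Enc)\in\argmin_{\Dec\in\mathcal D,\ \Enc\in\mathcal E}\frac1m\sum_{i=1}^m\|\Dec(\Enc(y_i))-y_i\|^2 .
\end{equation}

\begin{lemma}\label{lem:ae}
Under Assumptions~\ref{a1} and~\ref{a2} and \eqref{P}, for large $m$,
\[
\E_{\mathcal Y}\mathcal R(\widehat\Dec,\widehat\Enc)\le\erec+Cm^{-1/(D+2)} .
\]
\end{lemma}

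Now draw $n$ i.i.d.\ points from $\gamma_1$, independently of $\mathcal Y$, and encode them. Given $\mathcal Y$, this is a sample from $\pi_1=\widehat\Enc_\#\gamma_1$, to which we apply \eqref{eq:vhat} and \eqref{eq:euler}. The generated distribution is $\widehat\gamma_T=\widehat\Dec_\#\widehat\pi_T$.

Since $\widehat Z_T$ can leave the cube, the decoder must be evaluated outside $[0,1]^d$. As in the proof of \citet{jlwy}, it is understood to be $\gamma_{\Dec}$-Lipschitz on all of $\R^d$. One may either project onto the cube before decoding or impose the Lipschitz constraint of $\mathcal D$ globally. Our proof covers both, and Remark~\ref{rem:dec} shows that some such convention is necessary.

\begin{theorem}[Main result]\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let the networks satisfy \eqref{P} and \eqref{V}. Use the stopping time $T=1-(\log n)^{-1/6}$ and a grid with $\Delta=\mathcal O(n^{-1/(d+3)})$. Then, for large $m$ and $n$,
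\[
\E_{\mathcal Y,\mathcal X}W_2(\widehat\gamma_T,\gamma_1)\le
\sqrt{\erec}+(1+\gamma_{\Enc}\gamma_{\Dec})\,\eshift+Cm^{-1/(2D+4)}+C(\log n)^{-1/12}.
\]
If $\erec=\eshift=0$, the left side therefore tends to $0$ as $m,n\to\infty$. Otherwise it is at most $(2+\gamma_{\Enc}\gamma_{\Dec})(\sqrt{\erec}+\eshift)$ once $m$ and $n$ are large enough in terms of $\sqrt{\erec}+\eshift$.
\end{theorem}

Appendix~\ref{app:comp} proves the lemma and the theorem. The last two assertions are the main theorem of \citet{jlwy}.

\section{Conclusion and Future Work}

The Lipschitz constraint that makes sampling stable is also enough for generalization, and interpolation on a grid is the only approximation tool needed. The architecture enters only through Theorem~\ref{thm:app}, so extending the result to softmax attention requires only a replacement for that theorem. The method does not exploit higher smoothness. It would be interesting to find an equally short argument that gives fast rates for smooth targets.

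\appendix

\section{Approximation Error}\label{app:app}

\subsection{Multilinear interpolation}
\begin{proof}[Proof of Lemma~\ref{lem:int}]
The $\lambda_j$ are nonnegative and sum to one, hence so do the $\Lambda_a$. For $u\in[0,1]^p$, we have $\Lambda_a(u)=0$ unless $\|u-a/k\|\le\sqrt p/k$. This gives the error bound.

Now fix all coordinates except $u_i$. Then $\mathcal I_kf$ is a fixed convex combination of the piecewise linear interpolants of $f$ along the grid lines in direction $i$, continued as constants outside $[0,1]$. Each of these is $\Lip(f)$-Lipschitz. Changing one coordinate at a time gives
\[
\|\mathcal I_kf(u)-\mathcal I_kf(u')\|\le\Lip(f)\sum_i|u_i-u_i'|\le\sqrt p\,\Lip(f)\,\|u-u'\|.\qedhere
\]
\end{proof}

\subsection{Interpolation with multi-head attention}
\begin{proof}[Proof of Theorem~\ref{thm:app}]
Lemma~\ref{lem:int} gives the bounds $B$ and $\gamma$ on all of $\R^p$, so it remains to compute $\mathcal I_kf$. Say that a row of the hidden state \emph{holds} the number $\alpha$ if it equals $\alpha\one^\top$. Let the input embedding store $P(u)$, $I_l$ and a row holding $1$, with all other rows zero. We write each new quantity into an unused row, where the skip connections preserve it. Unspecified weights are zero.

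With four nonzero weights, a head can select any rows $r_K,r_Q,r_V$ and write $r_V(S\odot\sigma_H(S))$, where $S=r_K^\top r_Q$. We use two cases.
\begin{itemize}
\item \emph{Copy.} Take $r_K=e_j^\top$, the $j$th row of $I_l$, and $r_Q=\one^\top$. Then $S\odot\sigma_H(S)=e_j\one^\top$, so the new row holds the $j$th entry of $r_V$.
\item \emph{Multiply.} Let $r_K,r_Q,r_V$ hold $\alpha,\beta,1$. Then $S\odot\sigma_H(S)=\alpha\beta\,\one\one^\top/l$, so the new row holds $\alpha\beta$.
\end{itemize}
The first attention layer copies $u_1,\dots,u_p$ out of $P(u)$. Each $\lambda_j$ is continuous, piecewise linear with at most three kinks, and constant near $-\infty$. It is thus a constant plus a combination of three ReLUs, so the first feedforward layer can produce rows holding all $\lambda_j(u_i)$. For $r=2,\dots,p$, the $r$th attention layer produces all $(k+1)^r$ products $\lambda_{a_1}(u_1)\cdots\lambda_{a_r}(u_r)$, each by one multiplication. The output layer forms $\sum_af(a/k)\Lambda_a(u)$. Any further blocks have zero weights and act as the identity.

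For the count, let $G=(k+1)^p$ and note that $G\ge p(k+1)\ge2p$. We used at most $(p+2)+p+G+2G\le5G$ rows, $3G$ heads in total, and $3G$ hidden units. The nonzero parameters number at most $2G$ in the embedding, $12G$ in the heads, $10G$ in the feedforward layer and $qG$ in the output. Their sum is $(q+24)G$.

For the last assertion take $k=\lfloor(c/(q+24))^{1/p}/\varepsilon\rfloor-1$. By Lemma~\ref{lem:int}, the error is at most $\gamma/k\le C\gamma\varepsilon$.
\end{proof}

\subsection{Approximation of velocity field}
\begin{proof}[Proof of Corollary~\ref{cor:app}]
Let $f(u,s)=v^*(2Ru-R\one,Ts)$ on $[0,1]^{d+1}$. Lemma~\ref{lem:true} gives $\|f\|_\infty\le CR/\delta$ and $\Lip(f)\le CR/\delta^3$, with $C$ depending only on $d$. So Theorem~\ref{thm:app} applies under \eqref{V} and yields $v=(\mathcal I_kf)\circ\rho\in\mathcal T$. Writing $\bar x=\Proj_{[-R,R]^d}(x)$, we have $f(\rho(x,t))=v^*(\bar x,t)$, and hence
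\[
\|v(x,t)-v^*(x,t)\|\le C\gamma n^{-1/(d+3)}+C\delta^{-2}\|x-\bar x\|.
\]
Each coordinate of $X_t$ is bounded in absolute value by a variable $\eta=1+|\xi|$ with $\xi\sim\mathcal N(0,1)$. Therefore
\[
\E\|X_t-\bar X_t\|^2\le d\,\E[\eta^2;\ \eta>R]\le d\,e^{-R^2/4}\,\E[\eta^2e^{\eta^2/4}]\le Ce^{-R^2/4}.
\]
Both $\gamma$ and $\delta^{-2}$ are at most $C\log n$, and the claim follows.
\end{proof}

\section{Generalization Error}\label{app:gen}

\begin{proof}[Proof of Lemma~\ref{lem:erm}]
For $a\in\{0,\dots,k\}^p$, let $\xi_a=\frac1n\sum_i\Lambda_a(U_i)W_i-\E[\Lambda_a(U)W]$. Then
\[
(Q_n-Q)(\mathcal I_kg)=\sum_a\langle\xi_a,g(a/k)\rangle .
\]
By Lemma~\ref{lem:int}, every $g\in\mathcal G$ therefore satisfies
\[
|Q_n(g)-Q(g)|\le\Xi:=\frac{\sqrt p\,M}{k}\Bigl(\frac1n\sum_i\|W_i\|+\E\|W\|\Bigr)+M\sum_a\|\xi_a\| .
\]
Since $\widehat g$ minimizes $Q_n$, it follows that $Q(\widehat g)\le\inf_{\mathcal G}Q+2\Xi$. Independence and $\sum_a\Lambda_a^2\le1$ give $\sum_a\E\|\xi_a\|^2\le\E\|W\|^2/n$. By the Cauchy--Schwarz inequality,
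\[
\E\,\Xi\le M(\E\|W\|^2)^{1/2}\Bigl(\frac{2\sqrt p}{k}+\sqrt{\frac{(k+1)^p}{n}}\Bigr).
\]
Take $k=\lceil n^{1/(p+2)}\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $t\sim\mathrm{Unif}[0,T]$ be independent of $(X_0,X_1)$. For $v=\widetilde v\circ\rho\in\mathcal T$, set
\[
U=\rho(X_t,t),\qquad W=(-2Y_t,\,1),\qquad g_v=(\widetilde v,\,\|\widetilde v\|^2).
\]
Then $\langle W,g_v(U)\rangle=\|Y_t-v(X_t,t)\|^2-\|Y_t\|^2$. The last term does not involve $v$, so $g_{\widehat v}$ minimizes $Q_n$. Conditioning on $(X_t,t)$ gives
\[
Q(g_v)=\|v-v^*\|_*^2-\|v^*\|_*^2 .
\]
We may take $M=(1+2B)(B+\gamma)\le C(\log n)^2$, and $\E\|W\|^2\le1+4d/\delta\le C\log n$. Now apply Lemma~\ref{lem:erm} with $p=d+1$, followed by Corollary~\ref{cor:app}.
\end{proof}

\section{Discretization Analysis}\label{app:dis}

\begin{proof}[Proof of Theorem~\ref{thm:latent}]
Fix the data, and let $Z_t$ solve $\dot Z_t=v^*(Z_t,t)$ with $Z_0=\widehat Z_0$. For $t\in[s_j,s_{j+1})$ we have $\|\widehat Z_t-\widehat Z_{s_j}\|\le B\Delta$. Inserting $\widehat v(\widehat Z_t,t)$ and $\widehat v(Z_t,t)$, we obtain
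\[
\|\widehat v(\widehat Z_{s_j},s_j)-v^*(Z_t,t)\|\le
(\gamma_xB+\gamma_t)\Delta+\gamma_x\|\widehat Z_t-Z_t\|+\|(\widehat v-v^*)(Z_t,t)\| .
\]
The left side is the speed of $\widehat Z_t-Z_t$, so Gr\"onwall's inequality gives
\[
\|\widehat Z_T-Z_T\|\le e^{\gamma_x}\Bigl((\gamma_xB+\gamma_t)\Delta+\int_0^T\|(\widehat v-v^*)(Z_t,t)\|\,dt\Bigr).
\]
By Lemma~\ref{lem:true}, $Z_t\sim\pi_t$. Taking the $L^2$ norm over $Z_0$ and using Cauchy--Schwarz in $t$ yields
\[
W_2(\widehat\pi_T,\pi_T)\le e^{\gamma_x}\bigl((\gamma_xB+\gamma_t)\Delta+\|\widehat v-v^*\|_*\bigr).
\]
Under \eqref{V}, $\gamma_xB+\gamma_t\le C(\log n)^2$, and $e^{-R^2/4}$ is at most a fixed negative power of $n$. By Theorem~\ref{thm:gen} and Jensen's inequality, the bracket has expectation at most $Cn^{-2\kappa}$ for some $\kappa>0$. Since $e^{\gamma_x}\le e^{C\sqrt{\log n}}\le n^\kappa$ for large $n$, the first bound follows. The second follows from
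\[
W_2^2(\pi_T,\pi_1)\le\E\|X_T-X_1\|^2=\delta^2\,\E\|X_1\|^2+(1-T^2)d\le2d\delta .\qedhere
\]
\end{proof}

\section{Compressibility Analysis}\label{app:comp}

\begin{proof}[Proof of Lemma~\ref{lem:ae}]
Let $\varepsilon=m^{-1/(D+2)}$, and let $\Enc^\circ,\Dec^\circ$ be the interpolants of $\Enc^*,\Dec^*$ given by Theorem~\ref{thm:app}. By convexity, $\Enc^\circ$ takes values in $[0,1]^d$, so $\Enc^\circ\in\mathcal E$. On $[0,1]^D$,
\[
\|\Dec^\circ\circ\Enc^\circ-\Dec^*\circ\Enc^*\|\le
\|(\Dec^\circ-\Dec^*)\circ\Enc^\circ\|+\Lip(\Dec^*)\,\|\Enc^\circ-\Enc^*\|\le C\varepsilon .
\]
All reconstruction residuals have norm at most $A=B_{\Dec}+\sqrt D$, so $\mathcal R(\Dec^\circ,\Enc^\circ)\le\erec+C\varepsilon$.

For $\Dec\in\mathcal D$ and $\Enc\in\mathcal E$, the loss $y\mapsto\|\Dec(\Enc(y))-y\|^2$ on $[0,1]^D$ is bounded by $A^2$ and is $2A(1+\gamma_{\Enc}\gamma_{\Dec})$-Lipschitz. Apply Lemma~\ref{lem:erm} to these losses with $p=D$, $U\sim\widetilde\gamma_1$, $W=1$ and sample size $m$.
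\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F=\widehat\Dec\circ\widehat\Enc$ on $[0,1]^D$, so that $\widehat\Dec_\#\pi_1=F_\#\gamma_1$. The triangle inequality, \eqref{eq:push}, and the coupling $(F(y),y)$ with $y\sim\widetilde\gamma_1$ give
\begin{align*}
W_2(\widehat\gamma_T,\gamma_1)
&\le W_2(\widehat\Dec_\#\widehat\pi_T,\widehat\Dec_\#\pi_1)+W_2(F_\#\gamma_1,F_\#\widetilde\gamma_1)
+W_2(F_\#\widetilde\gamma_1,\widetilde\gamma_1)+W_2(\widetilde\gamma_1,\gamma_1)\\
&\le\gamma_{\Dec}\,W_2(\widehat\pi_T,\pi_1)+\mathcal R(\widehat\Dec,\widehat\Enc)^{1/2}+(1+\gamma_{\Enc}\gamma_{\Dec})\,\eshift .
\end{align*}
Theorem~\ref{thm:latent} is uniform in $\pi_1$. Applied conditionally on $\mathcal Y$, it bounds the mean of the first term by $C(\log n)^{-1/12}$. By Lemma~\ref{lem:ae} and Jensen's inequality, the mean of the second is at most $\sqrt{\erec}+Cm^{-1/(2D+4)}$. This proves the displayed bound. Its last two terms tend to zero, which gives the remaining assertions.
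\end{proof}

\begin{remark}\label{rem:dec}
Boundedness of the decoder outside the cube would not be enough. Take $d=D=1$, $m=n$ and $B_{\Dec}>0$, and let $\gamma_1=\widetilde\gamma_1$ be the point mass at $0$. The network $\widehat\Dec(z)=B_{\Dec}(\sigma(-nz)-\sigma(-nz-1))$ is bounded by $B_{\Dec}$ and vanishes on $[0,1]$. Together with $\widehat\Enc=0$, it has zero loss in \eqref{eq:ae}. Here $\pi_T=\mathcal N(0,1-T^2)$, so Theorem~\ref{thm:latent} implies $\widehat\pi_T((-\infty,-1/n])\to1/2$ in probability. Without projection, this mass is decoded to $B_{\Dec}$, and convergence fails.
\end{remark}

\section{Properties of true velocity field}\label{app:true}

\begin{proof}[Proof of Lemma~\ref{lem:true}]
Since $Y_t=(X_1-tX_t)/(1-t^2)$, we have
\begin{equation}\label{eq:vstar}
v^*(x,t)=\frac{\mu(x,t)-tx}{1-t^2},\qquad\mu(x,t)=\E[X_1\mid X_t=x].
\end{equation}
By Bayes' rule, the law of $X_1$ given $X_t=x$ is proportional to $e^{\psi(y)}\pi_1(dy)$, where
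\[
\psi(y)=\frac{t\langle x,y\rangle-t^2\|y\|^2/2}{1-t^2},\qquad
\nabla_x\psi=\frac{ty}{1-t^2},\qquad
\partial_t\psi=\frac{(1+t^2)\langle x,y\rangle-t\|y\|^2}{(1-t^2)^2}.
\]
As $y$ ranges over the unit cube, we may differentiate under the integral. Thus $\mu$ is smooth, and for each first partial derivative $\partial$ in $(x,t)$,
\[
\partial\mu=\E\bigl[(X_1-\mu)\,\partial\psi(X_1)\mid X_t=x\bigr].
\]
Using $\|X_1-\mu\|\le\sqrt d$ and $1-t^2\ge\delta$, we get $\|\nabla_x\mu\|\le C/\delta$ and $\|\partial_t\mu\|\le C(1+\|x\|)/\delta^2$. Together with $\|\mu\|\le\sqrt d$ and \eqref{eq:vstar}, these give the three bounds.

Since $v^*$ is smooth and uniformly Lipschitz in $x$, its flow maps $\Phi_t:Z_0\mapsto Z_t$ are diffeomorphisms for $t\le T$. Their inverses are $C^1$ in $(x,t)$ and uniformly Lipschitz in $x$. For $\varphi\in C_c^\infty(\R^d)$, put $w(x,t)=\varphi(\Phi_t^{-1}(x))$. This function has bounded spatial gradient and is constant along trajectories, so $\partial_tw=-\langle\nabla_xw,v^*\rangle$. For $s\le T$, the chain rule, Fubini's theorem and the definition of $v^*$ give
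\[
\E\,w(X_s,s)-\E\,\varphi(X_0)=\int_0^s\E\bigl\langle\nabla_xw(X_t,t),\,Y_t-v^*(X_t,t)\bigr\rangle\,dt=0 .
\]
Hence $\Phi_s^{-1}(X_s)\sim\pi_0$, that is, $(\Phi_s)_\#\pi_0=\pi_s$.
\end{proof}

\end{document}
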